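# Finding Exact Correlated Equilibria in Almost Every Stochastic Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Set-valued dynamic programming describes the subgame-perfect correlated equilibria of a discounted stochastic game, but only in the limit. Known general algorithms either relax the incentive constraints or may miss much of the equilibrium set. We show that this compromise is almost never necessary.

For every transition function, and almost every choice of rewards and discount factor, each equilibrium value vector is within ε of the value of an *exact* equilibrium with poly(1/ε) memory states. At these games the equilibrium value set is also continuous and computable. For any fixed number of players, we give an algorithm which finds exact equilibria covering the whole set in smoothed polynomial time. Finally, we answer the question of Murray and Gordon on whether set-valued backups converge linearly. In general they do not. In almost every game they converge at least at a polynomial rate, and linearly if the equilibrium value is unique.

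**Keywords:** Stochastic games, correlated equilibrium, finite memory, generic games, smoothed analysis.

## 1 INTRODUCTION

A moderator who plans for self-interested agents wants to know which value vectors they can reach in equilibrium. She also wants policies which reach those vectors, fit in a finite memory, and leave nobody with a profitable deviation. We ask whether she can have all of these at once.

Murray and Gordon [1] attack this problem with a backup operator on sets of value vectors, in the tradition of Abreu, Pearce and Stacchetti [2]. Their approximate iterates lie inside the exact iterates. The exact iterates, however, approach the equilibrium set from outside, and [1] leaves open how fast. The obstacle is that a tiny error in a continuation value can decide whether an action is enforceable.

Later algorithms relax the incentive constraints [3, 4]. Gan and Majumdar [4] compute, in polynomial time for a fixed number of players, an approximate equilibrium that nearly matches the best exact one. Its value need not be close to that of any exact equilibrium. They also show that without the relaxation, constant-factor approximation is NP-hard and policies with rational probabilities can be far from optimal. The classical approximation of equilibria by finite automata [5] likewise gives only approximate equilibria.

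Exact results cover special cases: two-player finite-horizon games with turn taking [6], and two-player games with pure strategies [7]. With three players the pure-strategy equilibrium set can already have infinitely many extreme points [7]. The inner approximations of [8] certify exact equilibria when they succeed, but are not guaranteed to exhaust the set.

We prove that exactness, finite memory and approximate completeness are compatible in almost every game (Theorem 1). After a small random perturbation of an arbitrary game, they can be had in polynomial time (Theorem 2). The same analysis gives convergence guarantees for both algorithms of [1] (Theorem 3).

Earlier genericity theorems for stochastic games [9, 10] concern stationary equilibria, which solve finitely many polynomial conditions. Our set comes from all history-dependent equilibria. History dependence is also what makes a smoothed analysis [11] possible. A stationary equilibrium of a perturbed game is an approximate stationary equilibrium of the original, and these are PPAD-hard to find [12].

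## 2 STOCHASTIC GAMES

A game has a set $S$ of $n$ states, $P$ players, a finite set $A=\prod_p A_p$ of joint actions, transition probabilities $\Pr(s'\mid s,a)$, rewards $R(s,a)\in\mathbb R^P$, and a discount factor $\gamma\in(0,1)$. We call $M=\gamma\Pr$ the *kernel*.

At each step a moderator draws a joint action and privately tells each player her part. The recommendation, the actions taken and the next state then become public. Each player maximizes her expected discounted total reward. As in [1], $a_{p:\beta}$ denotes $a$ with player $p$'s action replaced by $\beta$.

A *family* $\mathbf W$ assigns a nonempty compact convex set $\mathbf W(s)\subset\mathbb R^P$ to each state. Inclusions are read state by state, and $\operatorname{dist}$ is the largest Hausdorff distance over states. Unless stated otherwise we use the max norm, with unit ball $\mathbb B$.

## 3 CORRELATED EQUILIBRIUM

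A policy is a subgame-perfect correlated equilibrium if no player gains by disobeying after any history and recommendation. Let $\mathbf V^*(s)$ be the set of values of such policies from state $s$.

A *plan* at $s$ consists of a distribution $\omega$ on $A$ and continuation vectors $w(a,a',s')$, used when $a$ is recommended, $a'$ is played, and $s'$ follows. Put
$$q(a,a')=R(s,a')+\sum_{s'}M(s'\mid s,a')\,w(a,a',s').$$
The *value* of the plan is $\sum_a\omega(a)q(a,a)$. The plan is *obedient* if
$$\sum_{a:\,a_p=\alpha}\omega(a)\,\big[q_p(a,a)-q_p(a,a_{p:\beta})\big]\ \ge\ 0\qquad\text{for all }p\text{ and }\alpha\ne\beta. \tag{1}$$
It has *margin* $m$ for player $p$ if her left-hand sides are at least $m\,\omega_p(\alpha)$, where $\omega_p$ is her marginal. It is *over* $\mathbf W$ if every $w(a,a',s')$ lies in $\mathbf W(s')$.

The backup $T(\mathbf W)(s)$ is the set of values of obedient plans at $s$ over $\mathbf W$. Both the value and (1) are linear in the variables $\omega(a)$ and $\omega(a)w(a,a',s')$. So plans can be mixed, and a backup of polytopes is described by a linear program. Adding one vector to all continuations does not affect obedience.

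We use the following standard facts [1, 2, 4].

* $T$ is monotone and $T(\mathbf V^*)=\mathbf V^*$. If $\mathbf V_0$ is a centered cube of radius at least $\|R\|/(1-\gamma)$, then $T^k(\mathbf V_0)$ decreases to $\mathbf V^*$.
* If $\mathbf W$ is *self-generating*, meaning $\mathbf W\subseteq T(\mathbf W)$, then $\mathbf W\subseteq\mathbf V^*$. Self-generation is preserved under limits of games and families, so $\mathbf V^*$ is upper semicontinuous in the game.
* A stationary Nash equilibrium exists [13], and its values lie in $\mathbf V^*$.

A *controller* is a finite set of nodes, each attached to a state. A node specifies $\omega$ and, for each $(a,a',s')$, a lottery over the nodes at $s'$. It is an *equilibrium controller* if (1) holds at every node with the true continuation values. It is *strict* if all these plans have positive margins.

The *value family* of a controller consists of the convex hulls of its node values. For an equilibrium controller, an initial lottery attains any point of this family in exact equilibrium. A self-generating family of polytopes gives an equilibrium controller with one node per vertex.

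## 4 FINITE MEMORY

In this section the transition function is fixed and arbitrary. For example, it may be deterministic or have absorbing states. A game is then a point $G=(R,\gamma)$ of a Euclidean space.

**Theorem 1** *For Lebesgue-almost every $G$, the following hold.*

*(a) There is a constant $C$ such that, for all small $\varepsilon>0$, every game within $\varepsilon^P/C$ of $G$, including $G$ itself, has an equilibrium controller with at most $C\varepsilon^{-P^2}$ nodes whose value family is within $\varepsilon$ of $\mathbf V^*_G$.*

*(b) $\mathbf V^*$ is continuous at $G$.*

*(c) If the transition probabilities are rational, a single algorithm, given $\varepsilon$ and access to the digits of $G$, halts with polytopes within $\varepsilon$ of $\mathbf V^*_G$. This algorithm never gives a wrong answer on any game.*

The proof starts from a trade between patience and memory. Suppose we raise $\gamma$ slightly and make a compensating change in $R$. The same incentives can then be provided by continuation values pulled slightly toward a central point of $\mathbf V^*$. A polytope fits between the shrunken set and $\mathbf V^*$, and that polytope is self-generating in the new game.

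This gives a ray of good games leaving $G$. The ray depends on the unknown set $\mathbf V^*_G$, so its existence does not imply that the bad games have measure zero. The main step widens the ray to an open cone, even when $\mathbf V^*_G$ has empty interior and some incentive constraints cannot be made strict.

### 4.1 Other equilibrium concepts

The proof needs little from the definition of obedience. It uses that obedience is a closed semialgebraic condition on $(\omega,q)$, and that $T(\mathbf W)$ is the convex hull of the values of obedient plans. We may therefore require $\omega$ to be a product distribution, and let $w$ depend only on a public signal with a fixed finite distribution for each state and joint action.

So Theorem 1 also holds, with the same proof, for **mixed subgame-perfect equilibria with public randomization**, and for **perfect public equilibria with public randomization** under imperfect monitoring. In (c) the signal probabilities must be rational too.

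## 5 PERTURBED GAMES

To obtain a bound polynomial in the size of the game, we perturb the transitions as well. An adversary chooses a rational game $(R^0,M^0)$ with $\|R^0\|\le1/2$ and discount factor $\gamma^0$. Fix an integer $H\ge 2/(1-\gamma^0)$ and a rational noise level $0<\tau\le1/H$.

Each reward receives independent uniform noise from $[-\tau,\tau]$, giving $R$. Independently, $t$ is drawn uniformly from $[0,\tau]$. The perturbed game $G_t$ has rewards $R$ and kernel
$$M_t(s'\mid s,a)=M^0(s'\mid s,a)+t/n .$$
Its discount factor is $\gamma_t=\gamma^0+t$, and the added weight goes to a uniformly random state. In a repeated game, only the rewards and the discount factor change. All values lie in $\mathbf V_0=[-H,H]^P$.

To keep the input finite, each random number is drawn from $2^r$ equally spaced points. We require $r$ to exceed a fixed polynomial in $n$, $|A|$ and $\log(H/(\tau\varepsilon\delta))$.

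**Theorem 2** *Fix $P$. There is an algorithm which takes $G_t$, $H$, $\tau$ and $\varepsilon,\delta,\zeta\in(0,1)$, and runs in time polynomial in the input length, $H$, $1/\tau$, $1/\varepsilon$, $1/\delta$ and $\log(1/\zeta)$. With probability at least $1-\delta$ over the perturbation, it returns one of the following.*

*(a) A strict equilibrium controller for $G_t$, with rational probabilities, whose value family is within $\varepsilon$ of $\mathbf V^*$.*

*(b) A stationary policy within $\ell_1$ distance $\zeta$, at every state, of an exact stationary Nash equilibrium $\sigma$ of $G_t$. In this case every point of $\mathbf V^*(s)$ is within $\varepsilon$ of the value of $\sigma$ at $s$.*

In case (a) no incentive constraint is relaxed. In case (b) the equilibrium may have irrational probabilities, and we compute their digits in polynomial time. In both cases we can maximize any weighted sum of the players' values over exact equilibria, up to an error of order $\varepsilon$.

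## 6 ALGORITHM

Figure 1 shows the main subroutine. Like the method of [4], it discards cells of a grid. Here each player's axis has its own mesh, which follows her *width*
$$\Delta_p(\mathbf W)=\max_s\ \max_{x,x'\in\mathbf W(s)}(x_p-x'_p).$$

```
PRUNE(game, N, g)
  g_p ← H/N for every player p
  X(s) ← all closed grid cells of [−H,H]^P with sides g_1,…,g_P
  repeat
    W(s) ← convex hull of the cells in X(s), for every s
    if some cell in some X(s) misses T(W)(s)
      delete that cell from X(s)
    else if Δ_p(W) ≤ N·g_p for some p
      halve g_p and split every cell accordingly
      if g_p < g, return (COLLAPSE, W)
    else
      return (STALL, W)
```

Figure 1: Pruning with a separate mesh for each player. Each test of a cell is a linear program.

We run PRUNE on the slightly less patient game $G_{t-\eta}$. In the true game, the remaining weight $\eta$ can be spent on rewarding obedience. This gives each player a margin proportional to her width. If PRUNE stalls, these margins exceed the rounding errors, and the cells become the nodes of an exact equilibrium.

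If PRUNE collapses, some player has almost nothing at stake in the future, and her margin is useless. We show that with random rewards this forces *all* players to play almost exactly one stationary equilibrium. The running time is logarithmic in $1/g$, so exponentially weak quantitative bounds are enough.

### 6.1 Convergence of backups

The approximate algorithm of [1] replaces each backed-up set by the convex hull of its farthest points in finitely many directions. Call its iterates $\mathbf V_k$.

**Theorem 3** *For Lebesgue-almost every $(R,\Pr,\gamma)$:*

*(a) $\operatorname{dist}(T^k(\mathbf V_0),\mathbf V^*)=O(k^{-c})$ for every $c<1/(P^2+P)$.*

*(b) If every $\mathbf V^*(s)$ is a single point, this distance is $O(\rho^k)$ for some $\rho<1$.*

*(c) $\limsup_k\operatorname{dist}(\mathbf V_k,\mathbf V^*)$ tends to zero as the set of directions becomes dense in the sphere.*

## 7 EXAMPLE

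Linear convergence can fail, even when the equilibrium value is unique. Take three players, $\gamma=1/2$, states 1 and 2, and an absorbing state with zero rewards. Player 3 always receives zero, so we omit her coordinate. Table 1 describes state 1, where player 2's action has no effect. State 2 is its mirror image, with players 1 and 2 exchanged.

Table 1: Rewards and transitions at state 1.

| | Player 3 stops | Player 3 passes |
|---|---|---|
| **Player 1 stays** | $(-1,2)$, absorb | $(0,0)$, go to state 2 |
| **Player 1 quits** | $(0,0)$, absorb | $(0,0)$, absorb |

We first show that $\mathbf V^*=\{0\}$. Every $v\in\mathbf V^*(1)$ has the form
$$v=x(-1,2)+y\,w/2,\qquad x,y\ge0,\quad x+y\le1,\quad w\in\mathbf V^*(2).$$
The option to quit gives $v_1\ge0$ and $w_2\ge0$, hence $v_2\ge0$. Let $\mu$ be the maximum of $2v_1+v_2$ on $\mathbf V^*(1)$. By symmetry $w_1+2w_2\le\mu$, so
$$2v_1+v_2=y(w_1+w_2/2)\le y(\mu-3w_2/2).$$
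If $\mu>0$, every maximizer has $y=1$ and $w=(\mu,0)$, and so equals $(\mu/2,0)$. But the mirror image $(0,\mu)$ of this $w$ is another maximizer, a contradiction. Thus $\mu=0$ and $\mathbf V^*=\{0\}$.

Now suppose $(z,0)\in T^k(\mathbf V_0)(2)$ with $z>0$. At state 1, recommend that player 1 stay and that player 3 stop with probability $z/(2+z)$. Continue with $(z,0)$ at state 2 and with $0$ after absorption. This plan is obedient, and its value is $(0,z')$ with $1/z'=1/z+1/2$. Starting from $z=2$ and using symmetry, we obtain
$$\operatorname{dist}(T^k(\mathbf V_0),\mathbf V^*)\ge \frac{2}{k+1}.$$

## 8 CONCLUSION

Outside a null set of games, finite controllers with exact incentives approximate every equilibrium value. For a fixed number of players, the planning problem can be solved in smoothed polynomial time.

The exponents grow with $P$, and we have not tested the algorithm in practice. We do not know whether Theorem 2 holds with unperturbed transitions, or whether backups converge linearly in almost every game with multiple equilibrium values.

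## A Proofs

The argument has five parts. The first two prove Theorem 1, and the last three prove Theorems 2 and 3.

**Cones** Almost every game is the tip of an open cone of games in which finite controllers nearly reproduce its equilibrium values.

**Density** Almost every game also lies inside the cones of nearby games with nearly the same values.

**Margins** Extra patience makes incentives strict, and rarely changes $\mathbf V^*$ by much.

**Regularity** Random rewards keep all stationary equilibria away from degeneracy.

**Collapse** In a regular game, if one player's width is tiny then only one behavior is enforceable.

### A.1 Cones

Sections A.1 and A.2 use Euclidean norms. They also use the basic properties of semialgebraic sets [14]: quantifier elimination, semialgebraic choice, and decomposition into finitely many smooth cells.

Given $c=(c(s))_s$, define a direction in the space of games by
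$$e(G,c)=(-Mc,\ \gamma),\qquad (Mc)(s,a)=\sum_{s'}M(s'\mid s,a)\,c(s').$$
The first lemma adapts the argument for monotonicity in the discount factor from [2].

**Lemma 1** *If $\mathbf U\subseteq T_G\big(c+(1+\eta)(\mathbf U-c)\big)$, where $\eta>0$ and $(1+\eta)\gamma<1$, then $\mathbf U$ is self-generating in $G+\eta\,e(G,c)$.*

PROOF: We have
$$R-\eta Mc+(1+\eta)Mu=R+M\big(c+(1+\eta)(u-c)\big).$$
So continuations $u$ in the new game give the same $q$ as the dilated continuations in $G$. □

The next lemma is a form of the generic Lipschitz continuity theorem of [15]. We include a direct proof.

**Lemma 2** *Let $K(z)$, for $z\in Z$, be nonempty, uniformly bounded compact sets with a semialgebraic graph. Then $Z$ is a finite union of smooth manifolds $Y$ with the following property. For each $z\in Y$ there is $C$ such that $K(z)\subseteq K(z')+C\|z-z'\|\mathbb B$ for all $z'\in Y$ near $z$.*

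PROOF: By cell decomposition and induction on dimension, it suffices to take $Z$ to be an open cube and show that the semialgebraic set where the estimate fails has empty interior.

Suppose that it contains an open box $O$. For $z\in O$ and $0<t<1$, choose semialgebraically a point $x(z,t)\in K(z)$ and a point $z'=z'(z,t)$ such that $0<\|z'-z\|<t$ and $x(z,t)$ is farther than $\|z'-z\|/t$ from $K(z')$. After shrinking $O$, we may assume that $x$ is $C^1$ on $O\times(0,t_0]$.

On lines parallel to an axis, each coordinate of $x(\cdot,t)$ is bounded and has a uniformly bounded number of monotone pieces. So $\int_O\|\partial_zx(z,t)\|\,dz$ is bounded independently of $t$. By Fatou's lemma, $\liminf_{t\to0}\|\partial_zx(z,t)\|$ is finite for almost every $z$. By semialgebraicity this lower limit is a limit.

Hence $\sup_{t\le t_0}\|\partial_zx(z,t)\|$ is finite almost everywhere. Being semialgebraic, it is bounded by some $C$ on some open ball. For $z$ in that ball and small $t<1/C$, the point $x(z',t)\in K(z')$ is within $C\|z'-z\|$ of $x(z,t)$. This is a contradiction. □

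**Lemma 3** *For almost every $G$ there are a rational vector $e\neq0$ and an integer $m$ with the following property. Whenever $0<\eta\le1/m$ and $\|G'-G-\eta e\|\le\eta/m$, the game $G'$ has a self-generating family of polytopes, each with at most $m\eta^{-P}$ vertices, within $m\eta$ of $\mathbf V^*_G$.*

PROOF: It suffices to treat, for each integer $B$, the games with all rewards in $(-B,B)$ and $\gamma<1-1/B$. Their values lie in $[-B^2,B^2]^P$.

Let $L=(L(s))_s$ range over tuples of affine subspaces of $\mathbb R^P$, each encoded by its orthogonal projection map. Let $K(G,L)$ be the set of tuples $(v_s,w_s)_{s\in S}$, with entries bounded by $B^2$, such that for every $s$:

* $v_s\in L(s)$, and $w_s(a,a',s')\in L(s')$ for all $a,a',s'$;
* for some $\omega$, the plan $(\omega,w_s)$ is obedient at $s$ in $G$ and has value $v_s$.

Apply Lemma 2 to the set of pairs $(G,L)$ for which $K$ is nonempty. By Sard's theorem, almost every $G$ is a regular value of the projection $(G,L)\mapsto G$ on each of the resulting manifolds. Fix such a $G$. All constants below may depend on it.

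Let $L(s)$ be the affine hull of $\mathbf V^*_G(s)$. Then $K(G,L)\ne\emptyset$, so there is a smooth local section $F\mapsto(F,L^F)$ through $(G,L)$ within its manifold. Choose $c(s)$ and $\rho>0$ so that $\mathbf V^*_G(s)$ contains the ball of radius $\rho$ about $c(s)$ in $L(s)$. Let $c^F(s)$ be the projection of $c(s)$ onto $L^F(s)$.

Take a small $\delta>0$ and a game $F$ with $\|F-G\|\le\delta$. Choose a $\delta$-net of size $O(\delta^{-P})$ among the extreme points of each $\mathbf V^*_G(s)$. Every net point $v$ is the value of an obedient plan over $\mathbf V^*_G$. By Lemma 2, there is an obedient plan in $F$ whose value $v^F$ and continuations lie in $L^F$ and differ from the original ones by $O(\delta)$, uniformly in $v$.

Let $\mathbf U(s)$ be the convex hull of the points $v^F$. Then $\operatorname{dist}(\mathbf U,\mathbf V^*_G)=O(\delta)$, and all the new continuations are within $O(\delta)$ of $\mathbf U$.

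For each unit vector $\lambda$ parallel to $L^F(s)$,
$$\max_{u\in\mathbf U(s)}\lambda\cdot(u-c^F(s))\ge\rho-O(\delta)\ge\rho/2 .$$
So $\mathbf U(s)$ contains the ball of radius $\rho/2$ about $c^F(s)$ in $L^F(s)$. Its dilation by $1+\eta$ about $c^F(s)$ therefore contains every point of $L^F(s)$ within $\eta\rho/2$ of $\mathbf U(s)$. With $\eta=C_1\delta$ for a large constant $C_1$, this includes all the new continuations. By Lemma 1, $\mathbf U$ is self-generating in $F+\eta\,e(F,c^F)$.

Now suppose $\|G'-G-\eta\,e(G,c)\|\le\delta/2$. For small $\delta$, the continuous map $F\mapsto G'-\eta\,e(F,c^F)$ sends the ball of radius $\delta$ about $G$ into itself. By Brouwer's theorem, $G'=F+\eta\,e(F,c^F)$ for some $F$ in that ball. Finally, take a rational $e\ne0$ within $1/(4C_1)$ of $e(G,c)$, and take $m$ large. □

### A.2 Density

PROOF OF THEOREM 1: Fix a compact set of games, a rational $e\neq0$, and a large $m$. Let $E$ consist of the games in the compact set which satisfy the conclusion of Lemma 3 with this $e$ and $m$. Countably many such sets cover almost all games. The conclusion is a closed condition on the pair $(G,\mathbf V^*_G)$, and $\mathbf V^*$ is upper semicontinuous, so $E$ is Borel.

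Put $h_G(s,\lambda)=\max_{v\in\mathbf V^*_G(s)}\lambda\cdot v$. Let $f(G)$ be the average of $h_G$ over states and unit vectors. If $F\in E$ and $G=F+\eta e$ with $0<\eta\le1/m$, the definition of $E$ gives
$$h_G-h_F+m\eta\ge0. \tag{2}$$
So, along a line $G_0+te$, the function $f+mt$ is locally nondecreasing on $E$. It extends locally to a monotone function of $t$. Almost every point of $E$ on the line is a density point of $E$ at which this extension is differentiable.

By Fubini's theorem, almost every $G\in E$ therefore has the following property. For each small $\eta=2^{-j}$ there is $\eta'\in[\eta,2\eta]$ with
$$F=G-\eta'e\in E,\qquad f(G)-f(F)=O(\eta).$$
(The property is measurable, since it is built from analytic sets by countable operations.)

For this $F$, the left side of (2) is a nonnegative, uniformly Lipschitz function on a sphere of dimension $P-1$, with average $O(\eta)$. If its maximum is $\theta$, its average is $\Omega(\theta^P)$. Hence $\operatorname{dist}(\mathbf V^*_F,\mathbf V^*_G)=O(\eta^{1/P})$. The cone at $F$ contains the ball of radius $\eta/m$ about $G$. Taking $\eta$ to be a small multiple of $\varepsilon^P$ proves (a). Upper semicontinuity and (a) give (b).

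For (c), enumerate the families of rational polytopes. At stage $k$, read a rational box of side $2^{-k}$ containing $G$. For each of the first $k$ families $\mathbf U$, use quantifier elimination to test whether every game $F$ in the box satisfies both of these conditions:

* $T_F^k(\mathbf V_0)\subseteq\mathbf U+\varepsilon\mathbb B$;
* some self-generating family of polytopes, each with at most $k$ vertices, is within $\varepsilon$ of $\mathbf U$.

A successful test certifies $\operatorname{dist}(\mathbf U,\mathbf V^*_G)\le\varepsilon$.

To see that a test succeeds, choose $\mathbf U$ and $j$ so that both $\mathbf U$ and $T_G^j(\mathbf V_0)$ are within $\varepsilon/4$ of $\mathbf V^*_G$. Since $F\mapsto T_F^j(\mathbf V_0)$ is upper semicontinuous, the first condition holds near $G$ for all $k\ge j$. By (a), the second holds near $G$ for all large $k$. □

### A.3 Margins

We now work with the games $G_t$ of Section 5, writing $T_t$ and $\mathbf V^*_t$. Indices are assumed to lie in $[0,\tau]$. A *translate* of a family adds the same vector at every state.

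**Lemma 4** *Let $\mathbf W\subseteq\mathbf V_0$ be a family. There is a vector $c$ with $\|c\|\le H$ such that every obedient plan over $\mathbf W$ in $G_t$, with value $v$, yields a plan over $\mathbf W$ in $G_{t+\eta}$ with the same $\omega$, value $v+\eta c$, and margins $\eta\Delta_p(\mathbf W)/(nP)$.*

*Moreover, $\mathbf V^*_{t+\eta}$ contains a translate of $\mathbf V^*_t$, and $T_{t+\eta}^k(\mathbf V_0)$ contains a translate of $T^k_t(\mathbf V_0)$, by vectors of norm at most $\eta H^2$. All the games $G_t$ have the same stationary Nash equilibria.*

PROOF: The set $\overline W=\frac1n\sum_s\mathbf W(s)$ has width at least $\Delta_p/n$ in coordinate $p$. Choose a maximizer of each coordinate in $\overline W$, and let $c=\frac1n\sum_sc(s)$, with $c(s)\in\mathbf W(s)$, be their average. Then $c_p$ exceeds the minimum of coordinate $p$ on $\overline W$ by at least $\Delta_p/(nP)$.

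Replace each continuation $w$ by $(M_tw+\frac\eta nx)/M_{t+\eta}$. After a unilateral deviation by $p$, let $x$ be her worst point in $\mathbf W(s')$. Otherwise let $x=c(s')$. This gives the stated value and margins.

It follows that, for any vector $x$,
$$T_{t+\eta}(\mathbf W+x)\supseteq T_t(\mathbf W)+\eta c+\gamma_{t+\eta}x .$$
With $\mathbf W=\mathbf V^*_t$ and $x=\eta c/(1-\gamma_{t+\eta})$, this shows that $\mathbf V^*_t+x$ is self-generating. Induction on $k$ gives the claim about iterates.

Finally, consider a stationary policy whose values in $G_t$ have average $\bar v$ over states. In $G_{t+\eta}$, all its values and action values rise by the same vector $\eta\bar v/(1-\gamma_{t+\eta})$. Its incentives are unchanged. □

**Lemma 5** *Run PRUNE on $G_t$ with $N=\lceil5nPH/\eta\rceil$ and $g<1$. It stops within $O(nN^P\log(H/g))$ rounds. After $k$ rounds,*
$$T_t(\mathbf W)\subseteq\mathbf W\quad\text{and}\quad\mathbf V^*_t\subseteq T_t^k(\mathbf V_0)\subseteq\mathbf W .$$
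*At a collapse, some $\Delta_p(\mathbf W)\le2Ng$. At a stall, we can construct a strict equilibrium controller for $G_{t+\eta}$ whose value family $\mathbf U$ satisfies $\mathbf W\subseteq\mathbf U+2\eta H^2\mathbb B$, and some $\mathbf U(s)$ has more than one point.*

PROOF: The cells cover $T_t(\mathbf W)$ initially. Deletions preserve this because $T_t$ is monotone, and both inclusions follow by induction. We always have $\Delta_p\le2Ng_p$, so each state has at most $(2N)^P$ cells. There are $O(\log(H/g))$ halvings. This proves the claims about the number of rounds and about collapse.

At a stall, $\Delta_p>Ng_p$ for every $p$. Each cell $C$ contains the value $v_C$ of an obedient plan over $\mathbf W$. Lemma 4 turns this into a plan in $G_{t+\eta}$ with value $v_C+\eta c$ and margins at least $5Hg_p$.

Make each cell a node. Every continuation $w$ of the new plans is a convex combination of points of cells. Use its weights as the lottery over nodes. The mean of the $v_C$ under that lottery is within $g_p$ of $w$ in coordinate $p$.

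Put $x=\eta c/(1-\gamma_{t+\eta})$. The vectors $v_C+x$ satisfy the controller's linear value equations with error at most $g_p$ in coordinate $p$. So they are within $Hg_p$ of the true node values. Each true continuation is then within $(H+1)g_p$ of $w+x$, and margins of at least $5Hg_p-2(H+1)g_p>0$ remain.

The covering bound follows from $\|x\|\le\eta H^2$ and $g_p\le\eta/5$. Lastly, $\Delta_p(\mathbf U)\ge(N-2-2H)g_p>0$. □

For a rational game, all of these steps are rational linear programs of polynomial size. The cell coordinates have $O(\log(NH/g))$ bits.

**Lemma 6** *Let $\eta=c_P\,\delta\tau(\varepsilon/H)^P/n$, where $c_P>0$ is a small constant. For any $R$ with $\|R\|\le1$, the following holds with probability at least $1-\delta/2$ over $t$. The interval $[t-2\eta,t+2\eta]$ lies in $[0,\tau]$, and the families $\mathbf V^*_{t'}$ for $t'$ in that interval are within $\varepsilon/4$ of each other.*

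PROOF: For $\|\lambda\|_1=1$, Lemma 4 shows that $h_{G_t}(s,\lambda)+tH^2$ is nondecreasing in $t$. Its total increase is at most $3H$. The random interval covers any given point with probability $O(\eta/\tau)$, whether $t$ is continuous or on a grid of spacing at most $\eta$. So the increase over the interval exceeds $\varepsilon/16$ with probability $O(\eta H/(\tau\varepsilon))$.

Take a union bound over the states and an $\varepsilon/(32H)$-net of $O((H/\varepsilon)^{P-1})$ directions. Also discard the $t$ within $2\eta$ of an endpoint. Support functions are $H$-Lipschitz in $\lambda$, and $4\eta H^2\le\varepsilon/8$ for small $c_P$, so the claim follows. □

### A.4 Regularity

We parametrize stationary equilibria in the manner of [16, 10]. Fix a joint action $a^0$ and a pattern of supports $\Sigma_p(s)\subseteq A_p$. Let $\sigma$ be a stationary Nash equilibrium with these supports, values $v$, and action values $D=R+Mv$. Its coordinate vector $y$ lists, for each $s$ and $p$:

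* all but one of the probabilities $\sigma_p(\alpha\mid s)$, for $\alpha\in\Sigma_p(s)$;
* the value $v_p(s)$;
* the gaps $\ell_p(s,\alpha)=v_p(s)-D_p(s,\alpha,\sigma_{-p})$, for $\alpha\notin\Sigma_p(s)$;
* the differences $E_p(s,a)=D_p(s,a)-D_p(s,a_p,a^0_{-p})$, for $a_{-p}\ne a^0_{-p}$.

There are $d=nP|A|$ coordinates, all in $[-2H,2H]$. With the unlisted gaps and differences set to zero,
$$D_p(s,a)=v_p(s)-\ell_p(s,a_p)+E_p(s,a)-E_p(s,a_p,\sigma_{-p}).$$
So $D$ and $R=D-Mv$ are polynomials in $y$ of degree at most $P$. Any small change in $D$ that keeps the players indifferent on their supports corresponds to a small change in $y$.

For each state $s$, let $J_s(y)$ be the matrix with columns indexed by $A$ and the following rows:

* the *incentive rows* $(p,\alpha,\beta)$, with entries $\mathbf 1[a_p=\alpha]\,(D_p(s,a)-D_p(s,a_{p:\beta}))$;
* the *payoff rows*, with entries $D_p(s,a)-v_p(s)$;
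* all unit vectors, and the all-ones vector.

The *test polynomials* of the pattern are the support probabilities, the listed gaps, and those minors of the $J_s$ which are not identically zero. They have integer coefficients and degree at most $P|A|$.

Call $R$ *$\xi$-regular* if, at every stationary Nash equilibrium, every test polynomial has absolute value at least $\xi$, and the number of players who ever randomize is not exactly one. The test polynomials do not involve the coordinates $v$. So, by the proof of Lemma 4, regularity does not depend on $t$.

**Lemma 7** *Almost every $R\in[-1,1]^d$ is $\xi$-regular for some $\xi>0$. In the model of Section 5, $R$ is $\xi$-regular with probability at least $1-\delta/2$, where $\log(1/\xi)$ is polynomial in $n$, $|A|$ and $\log(H/(\tau\delta))$.*

PROOF: Let $f$ be a nonzero integer polynomial in $d$ variables of degree at most $k$, and let $\rho\le1$. Then $|f|\ge\rho^{dk}$ on $[-2H,2H]^d$ outside a set of volume $2dk\rho(4H)^{d-1}$. To see this, apply induction to the leading coefficient in the last variable, and then remove intervals of radius $\rho$ around the real parts of the roots.

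Write "poly" for a polynomial in $n$, $|A|$ and $\log H$. The Jacobian of $y\mapsto R$ is at most $2^{\rm poly}$ on the box. There are $2^{\rm poly}$ patterns and test polynomials. So the images of the sets $\{|f|\le\xi\}$ have total volume at most $2^{\rm poly}\xi^{1/{\rm poly}}$.

If $p$ is the only player who randomizes, then her indifference confines $D_p$ to a proper linear subspace, and $R_p$ is a linear function of $D_p$ determined by the pattern. So each such pattern contributes only a subset of a hyperplane. This proves the first claim. It also proves the second for continuous noise, whose density is $(2\tau)^{-d}$.

By Milnor's bound [17], a set defined by polynomially many weak inequalities of polynomial degree in $d$ variables has $2^{\rm poly}$ components. So the union of the images and hyperplanes above meets any line in $2^{\rm poly}$ intervals. Discretizing the noise one coordinate at a time changes its probability by at most $2^{{\rm poly}-r}$. □

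### A.5 Collapse

**Lemma 8** *Let $R$ be $\xi$-regular and let $\sigma$ be a stationary Nash equilibrium. There is $\Lambda\ge1$, with $\log\Lambda$ a fixed polynomial in $|A|$ and $\log(nH/(\eta\xi))$, such that the following holds for all $0<\zeta\le1$. Suppose that*
$$\mathbf V^*_t\subseteq\mathbf W\subseteq\mathbf V_0,\qquad T_t(\mathbf W)\subseteq\mathbf W,\qquad \min_p\Delta_p(\mathbf W)\le(\zeta/\Lambda)^{3^P}.$$
*Then every obedient plan over $\mathbf W$ in $G_{t-\eta}$, at any state $s$, satisfies $\|\omega-\sigma(s)\|_1\le\zeta$.*

PROOF: Write $\lesssim$ for an inequality up to a factor whose logarithm is polynomial in $|A|$ and $\log(nH/(\eta\xi))$. We choose $\Lambda$ large enough to absorb these factors.

Put $u_j=(\zeta/\Lambda)^{3^j}$. One width is at most $u_P$, so one of the $P$ intervals $(u_{j+1},u_j]$, $0\le j<P$, contains no width. Let $u=u_j$ for that interval. Each player is either *narrow*, with $\Delta_p\le u^3$, or *wide*, with $\Delta_p>u$. At least one is narrow. It suffices to prove $\|\omega-\sigma(s)\|_1\lesssim u$.

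Let $v$, $D$ and $y$ describe $\sigma$ in $G_t$. Fix $s$ and drop it from the notation.

*Step 1: narrow players face a one-shot game.* The values of $\sigma$ lie in $\mathbf W$. So in any obedient plan over $\mathbf W$ in $G_t$, a narrow player has $|q_p(a,a')-D_p(a')|\le u^3$. The plan's value also lies in $\mathbf W$. Hence its distribution $\nu$ satisfies, for each narrow $p$,
$$(\text{each incentive row of }p)\cdot\nu\ge-2u^3,\qquad|(D_p-v_p)\cdot\nu|\le2u^3. \tag{3}$$

By Lemma 4, $\omega$ is such a distribution. The plan with distribution $\sigma$ and continuations $v$ is also obedient in $G_{t-\eta}$. So Lemma 4 applies to $\bar\omega=(\omega+\sigma)/2$ as well, and gives every wide player margin $\eta u/(nP)$.

*Step 2: wide players have room to spare.* Call a profile $b$ of the wide players *common* if $\bar\omega_j(b_j)\ge u$ for each wide $j$. Since $2u\le\xi$, every profile they use under $\sigma$ is common. If there are no wide players, the empty profile is common.

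Let $\mathcal C(b)$ be the polytope of distributions under which the wide players play $b$ and all incentive rows of narrow players are nonnegative. It is the set of correlated equilibria of a one-shot game, so it is nonempty.

Let $b$ be common and $\nu\in\mathcal C(b)$. The plan with distribution $\nu$ and continuations $v$ satisfies the narrow players' constraints. It can violate those of a wide player $j$ only at the recommendation $b_j$, and by at most $2H$. Mixing it into the plan for $\bar\omega$ with weight $\kappa=\eta u^2/(4nPH)$ therefore preserves obedience. Applying (3) before and after mixing gives
$$|(D_p-v_p)\cdot\nu|\le4u^3/\kappa\lesssim u\qquad\text{for narrow }p .$$

At a vertex $\nu$, Cramer's rule expresses $(D_p-v_p)\cdot\nu$ as a ratio of two minors of $J_s$. The denominator has absolute value $\lesssim1$. So the numerator has absolute value less than $\xi$, and by regularity it is the zero polynomial.

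Every minor has constant sign near $y$. These signs determine which sets of rows define vertices of $\mathcal C(b)$, and which of the vertices coincide. We conclude that, *for all parameters near $y$*,
$$D_p\cdot\nu=v_p\qquad\text{for all common }b,\ \nu\in\mathcal C(b),\text{ and narrow }p. \tag{4}$$
Here the sets of narrow players and common profiles are held fixed as the parameters vary.

*Step 3: there is only one common profile.* Suppose $b\neq b'$ are common. For a narrow $p$, add a small constant to $D_p(a)$ whenever the wide players play $b$ in $a$. This changes no incentive row. It changes her payoff on $\mathcal C(b)$ but not on $\mathcal C(b')$, contradicting (4).

So the wide players play a single profile $b$ under $\sigma$, and $\omega$ gives their other profiles probability $\lesssim u$. Together with (3), this shows that $\omega$ violates the constraints of $\mathcal C(b)$ by $\lesssim u$.

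Hoffman's bound [18] says that the distance to a nonempty polyhedron is at most the constraint violation times a constant. Up to dimensional factors, the constant is at most the largest pseudoinverse norm of a linearly independent set of rows. It is $\lesssim1$ here, since the entries of $J_s$ are bounded by $2H$ and its nonzero minors have absolute value at least $\xi$. Thus $\omega$ is within $\lesssim u$ of $\mathcal C(b)$.

*Step 4: $\mathcal C(b)=\{\sigma\}$.* If there is only one narrow player, Step 3 applied at every state shows that nobody else ever randomizes. By regularity she does not either. Her gaps are positive, so the claim follows.

Now suppose there are $k\ge2$ narrow players. Whether $\mathcal C(b)$ is a single point depends only on the signs of minors. So we may keep $\sigma$ fixed and prove the claim for any convenient nearby $D$.

Adding a small function of $a_{-p}$ to $D_p$ leaves $\mathcal C(b)$ unchanged. Since $\sigma\in\mathcal C(b)$, equation (4) forces the marginals to agree:
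$$\nu_{-p}=\sigma_{-p}\qquad\text{for all }\nu\in\mathcal C(b)\text{ and narrow }p. \tag{5}$$
This holds for all nearby $D$. In particular, $\nu$ is supported within the support of $\sigma$. If some narrow player does not randomize at $s$, (5) gives $\nu=\sigma$. So assume each narrow $j$ uses $n_j+1\ge2$ actions.

Let $Z$ be the space of vectors on the support of $\sigma$ which sum to zero and are annihilated by all incentive rows $(p,\alpha,\beta)$ with $\alpha,\beta\in\Sigma_p$. Counting equations gives
$$\dim Z\ge\prod_j(n_j+1)-1-\sum_jn_j(n_j+1). \tag{6}$$
(A similar count is used in [19] to study extreme correlated equilibria.)

Take $\nu\in\mathcal C(b)$, a narrow $p$, and $\beta\in\Sigma_p$. The rows $(p,\alpha,\beta)$ are nonnegative at $\nu$. Their sum over $\alpha$ is $D_p\cdot\nu-D_p(\beta,\nu_{-p})$, which is zero by (4) and (5). Hence $\mathcal C(b)-\sigma\subseteq Z$.

Conversely, the gaps and support probabilities are positive, so $\mathcal C(b)-\sigma$ contains a neighborhood of zero in $Z$. By (5), every $z\in Z$ then sums to zero along each narrow player's axis.

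Choose $p$ with the largest $n_p$, and put $m=\prod_{j\ne p}n_j$. The slices $z(\alpha,\cdot)$, for $\alpha\in\Sigma_p$, add up to zero. Each lies in the $m$-dimensional space $F$ of arrays which sum to zero along every remaining narrow player's axis. Each is also orthogonal to the $n_p$ differences $D_p(\beta,\cdot)-D_p(\beta_0,\cdot)$, where $\beta_0\in\Sigma_p$ is fixed and $\beta$ ranges over the rest of $\Sigma_p$.

These differences are constrained only to be orthogonal to $\sigma_{-p}$, which is not in $F$. After a small change in $D_p$, their restrictions to $F$ therefore have rank $\min(n_p,m)$. It follows that
$$\dim Z\le n_p\max(m-n_p,0). \tag{7}$$

If $m>n_p$, then $k\ge3$, and (6) gives
$$\dim Z\ge n_pm+\sum_{i<j}n_in_j-\sum_jn_j^2>n_pm-n_p^2,$$
because $\sum_{i<j}n_in_j>n_p\sum_{j\ne p}n_j\ge\sum_{j\ne p}n_j^2$. This contradicts (7). So $m\le n_p$, and (7) gives $Z=\{0\}$. □

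We record one consequence. Let $\theta(\mathbf U)$ be the largest distance from a point of any $\mathbf U(s)$ to the value of $\sigma$ at $s$ in $G_{t-\eta}$. Under the hypotheses of Lemma 8, if a translate of $\mathbf U$ lies in $\mathbf W$, then
$$\theta(T_{t-\eta}(\mathbf U))\le\gamma_{t-\eta}\,\theta(\mathbf U)+\zeta H. \tag{8}$$
Indeed, let $D$ now denote the action values of $\sigma$ in $G_{t-\eta}$. The value of a plan differs from that of $\sigma$ by $\sum_a\omega(a)(q(a,a)-D(a))+(\omega-\sigma)\cdot D$.

### A.6 Completing the proofs

PROOF OF THEOREM 2: Decrease $\zeta$ if necessary so that $\zeta H^2\le\varepsilon/4$. Take $\eta$, $\xi$, $N$ and $\Lambda$ from Lemmas 6, 7, 5 and 8, and put
$$g=(\zeta/\Lambda)^{3^P}/(2N). \tag{9}$$
With probability at least $1-\delta$, the conclusions of Lemmas 6 and 7 both hold. Assume that they do. (The algorithm gives up if $M_t$ has an entry at most $2\eta/n$, an event already covered by discarding $t\le2\eta$.)

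Run PRUNE on $G_{t-\eta}$. This takes polynomial time, since $N$ and $\log(1/g)$ are polynomially bounded.

If it stalls, return the controller from Lemma 5. This is a strict equilibrium of $G_t$, and its value family satisfies
$$\mathbf U\subseteq\mathbf V^*_t\subseteq\mathbf V^*_{t-\eta}+\tfrac\varepsilon4\mathbb B\subseteq\mathbf U+\varepsilon\mathbb B .$$

If it collapses, return at each state the distribution of any obedient plan over $\mathbf W$ in $G_{t-2\eta}$. By Lemma 8, it is within $\zeta$ of $\sigma(s)$. By Lemma 4, $\sigma$ is an equilibrium of $G_t$, and a translate of $\mathbf V^*_{t-2\eta}$ lies in $\mathbf W$. So (8) gives $\theta(\mathbf V^*_{t-2\eta})\le\zeta H^2\le\varepsilon/4$. Each $\mathbf V^*_t(s)$ therefore has diameter at most $\varepsilon$, and it contains the value of $\sigma$. □

PROOF OF THEOREM 3: Rescale so that $\|R\|\le1$. Every game with a positive kernel is an interior point of a segment $(G_t)$ as in Section 5. By Fubini's theorem it suffices to fix the segment of kernels and treat almost every $R$ and $t$. By Lemma 7, we may take $R$ to be $\xi$-regular for some $\xi$. By monotonicity, and taking $H$ large, we may start the exact backups from $[-H,H]^P$.

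Apply Lemma 6 with $\delta=\varepsilon=2^{-j}$. By the Borel–Cantelli lemma, for almost every $t$ its conclusion holds for all large $j$, with $\eta$ proportional to $\varepsilon^{P+1}$.

(a) Run PRUNE on $G_{t+\eta}$, with $\zeta=\varepsilon$ and $g$ given by (9). It stops after $K\le\eta^{-P}\operatorname{polylog}(1/\varepsilon)$ rounds. By Lemmas 4 and 5, $\mathbf W$ contains a translate of $T_t^K(\mathbf V_0)$ by $O(\eta)$.

At a stall, $\mathbf W\subseteq\mathbf V^*_{t+2\eta}+O(\eta)\mathbb B$, so $T_t^K(\mathbf V_0)$ is within $O(\varepsilon)$ of $\mathbf V^*_t$. At a collapse, (8) applies to $T_t^K(\mathbf V_0)$ and all later iterates. So $O(\log(1/\varepsilon))$ further backups bring the error to $O(\varepsilon)$. This proves (a).

(b) By Lemma 4, the values of $t$ for which all $\mathbf V^*_t(s)$ are single points form an initial interval. Unless $t$ is its right endpoint, we can fix $\eta>0$ with $t+2\eta$ in the interval. Then PRUNE cannot stall on $G_{t+\eta}$, by the last claim of Lemma 5. Now $N$ and $\Lambda$ are constants, so it collapses after $O(\log(1/\zeta))$ rounds. By (8), the error is $O(\zeta)$ after $O(\log(1/\zeta))$ backups, for every small $\zeta$.

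(c) We always have $\mathbf V_k\subseteq T^k(\mathbf V_0)$, so we need only show that $\mathbf V_k$ nearly covers $\mathbf V^*$. The proof of Theorem 2 also applies to games with real entries. For each small $\varepsilon=2^{-j}$, it gives one of two alternatives.

In the first, each $\mathbf V^*(s)$ has diameter at most $\varepsilon$. Since $\mathbf V_k$ is nonempty, $\limsup_k\operatorname{dist}(\mathbf V_k,\mathbf V^*)\le\varepsilon$.

In the second, some controller with margins $m>0$ has a value family $\mathbf U$ within $\varepsilon$ of $\mathbf V^*$. Choose the directions so densely that each rounding loses at most $\chi$ in Hausdorff distance, where $2\chi H\le\min(m,\varepsilon)$. We claim that $\mathbf U\subseteq\mathbf V_k+\chi H\mathbb B$ for all $k$.

This holds at $k=0$. Given it for $k$, move each continuation of the controller into $\mathbf V_k$, by at most $\chi H$. Obedience survives, and the values move by at most $\gamma\chi H$. Rounding adds at most $\chi$, and $\gamma\chi H+\chi\le\chi H$. The claim follows, and so $\limsup_k\operatorname{dist}(\mathbf V_k,\mathbf V^*)\le2\varepsilon$. □
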